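# Frenet Flow Dynamics: Simulation-Free Latent SDE Learning with Degenerate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When noise enters only $n$ of the $d$ coordinates of a latent stochastic differential equation (SDE), the evidence lower bound is finite only if the posterior and prior drifts agree in all the other coordinates. Simulation-free methods, which derive the drift from freely chosen marginals, violate this constraint. We show that the gauge, the marginal-preserving part of the drift, can enforce it identically. If the noiseless drift is affine and satisfies Kalman's rank condition, the Gaussian flows with a finite bound are in explicit bijection with $n(d+1)$ unconstrained functions of time. If it is quadratic, Gaussian marginals fail at almost every covariance. Under a saturation condition, however, finitely many closed-form correctors give any regular flow a finite bound. For additive noise and under growth conditions, both constructions, applied to mixtures, close the gap to the true posterior. This covers Galerkin truncations of the two-dimensional Navier–Stokes equations with noise in only four coordinates. Hypoellipticity alone is not enough: for the Lorenz system with noise only in its second coordinate, no parameterization that is local in time and always has a finite bound can close the gap.

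## 1 Introduction

Many stochastic models put noise in only a few coordinates. A random force acts on velocities and not on positions, a Matérn process receives noise in its highest derivative, and a fluid is stirred at a few large scales. For simulation-based variational inference this causes no difficulty, since one adds a control to the noisy coordinates and integrates. Simulation-free inference (Course and Nair, 2023; Bartosh et al., 2025) avoids the integration. A network outputs the one-time marginals, and a formula supplies a drift that generates them.

With degenerate noise, this drift must equal the prior drift in every noiseless coordinate, at every time and state. Otherwise the Kullback–Leibler (KL) divergence to the prior is infinite. The cited methods therefore assume an invertible diffusion coefficient. So do Smith et al. (2026) and Bartosh and Naesseth (2026), who improve the bound by optimizing the *gauge*, the part of the drift that the marginals leave undetermined. We ask whether the gauge can make the bound finite in the first place. Is there a formula that turns unconstrained network outputs into a posterior process that obeys the noiseless equations exactly, and that can still approach the true posterior?

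We give such formulas for two classes of priors and show that a third class has none. For an affine noiseless drift, *Frenet flows* solve the constraint by a recursion on the rows of the Cholesky factor, and they are all of its Gaussian-flow solutions (Theorem 2). The drift and diffusion of the noisy coordinates may be nonlinear. For a quadratic noiseless drift, *gauge correctors* absorb the violation of the constraint into the covariance of auxiliary Gaussian variables (Theorem 4). Both families approach the true, generally non-Gaussian, posterior (Theorem 5). A gluing argument shows that Kalman's condition is necessary in the affine case and that Hörmander's condition is not sufficient in the quadratic case (Proposition 6). Our results are theoretical. Section 6 works through examples, and Section 7 credits the ideas we build on.

## 2 Background

### 2.1 Flows and Their Gauge

Fix observation times $0\le t_1<\dots<t_N\le T$. Let $\nu$ be Lebesgue measure on $[0,T]$ plus unit masses at $0,t_1,\dots,t_N$. A *flow* on $\mathbb R^D$ is a smooth pair $(q,v)$, where $q(t,\cdot)$ is a positive probability density and $\partial_tq+\nabla\cdot(qv)=0$. We call it *regular* if
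$$
u,\qquad \partial^\alpha q/q,\qquad \partial^\alpha(qv)/q \tag{1}
$$
have finite moments of all orders under $q(t,u)\,\mathrm du\,\nu(\mathrm dt)$, for every multi-index $\alpha$ in $(t,u)$. Equivalently, $u$, $v$ and all derivatives of positive order of $\log q$ and $v$ have all moments.

A *mixture* of flows is obtained by averaging the pairs $(q,qv)$. Finite mixtures have equal weights throughout. If $q$ and $a$ are averages of $q_\lambda$ and $a_\lambda$ over a random index $\lambda$, Jensen's inequality gives
$$
\int |a/q|^p\,q\,\mathrm du\;\le\;\mathbb E_\lambda\int|a_\lambda/q_\lambda|^p\,q_\lambda\,\mathrm du,\qquad p\ge1. \tag{2}
$$
In particular, finite mixtures of regular flows are regular.

A *Gaussian flow* is the regular flow
$$
q(t,z)=\mathcal N(z\mid m,LL^\top),\qquad v(t,z)=\dot m+(\dot L+L\Omega)L^{-1}(z-m). \tag{3}
$$
Here $m$, $L$ and $\Omega$ are smooth in $t$, the matrix $L$ is lower triangular with positive diagonal, and the *gauge generator* $\Omega$ is skew-symmetric. Every flow with Gaussian marginals and affine velocity has this form for a unique $(m,L,\Omega)$ (Bartosh and Naesseth, 2026, Proposition 2). Their Appendix B.1 also considers state-dependent skew-symmetric generators $\Omega(t,u)$, which add the marginal-preserving field $q^{-1}\nabla\cdot(q\Omega)$ to $v$. Divergences of matrices are taken column by column.

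### 2.2 Latent SDEs with Degenerate Noise

**Model.** The prior $\mathbb P$ is the law of
$$
\mathrm dZ_t=h(t,Z_t)\,\mathrm dt+g(t,Z_t)\,\mathrm dW_t,\qquad Z_0\sim p_0,\qquad g=\begin{pmatrix}0\\ \sigma\end{pmatrix},
$$
where $\sigma$ is an invertible $n\times n$ matrix and $1\le n<d$. We write $\Sigma=gg^\top$ and $E=\{0\}\times\mathbb R^n$. The first $d-n$ components of $h$ form the *noiseless drift*. Observations $X$ have log-likelihood $\sum_i\ell_i(Z_{t_i})$, and $\mathbb Q^\dagger$ is the true posterior.

A smooth function is *tame* if it and each of its derivatives grow at most polynomially, uniformly in $t$. We assume that $h$, $\sigma$, $\sigma^{-1}$, $\log p_0$ and the $\ell_i$ are tame, that the $\ell_i$ are bounded above, and that the prior does not explode.

**Admissible Flows.** We allow auxiliary variables. Let $(q,v)$ be a regular flow in $u=(u_0,\xi)\in\mathbb R^d\times\mathbb R^{D-d}$, with a smooth linear *readout* $z=\Pi(t)u=u_0+\Pi_1(t)\xi$. For $D=d$ this means $z=u$. The *defect* of the flow is
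$$
e(t,u)=\dot\Pi u+\Pi v-h(t,\Pi u),
$$
and the flow is *admissible* if $e$ takes values in $E$. With $\iota y=(y,0)$, its *posterior process* is $Z_t=\Pi(t)U_t$, where $U_0\sim q(0,\cdot)$ and
$$
\mathrm dU_t=(v+\iota s)\,\mathrm dt+\iota g\,\mathrm dW_t,\qquad s=\tfrac12\Sigma\nabla_{u_0}\log q+\tfrac12\nabla\cdot\Sigma. \tag{4}
$$
The coefficients $g$ and $\Sigma$ are evaluated at $(t,Z_t)$, and $\mathbb Q$ denotes the law of $Z$. Since $s\in E$, an admissible flow has a unique residual $r$ with $gr=e+s$. Its objective is
$$
\mathcal L=D_{\rm KL}\big(q(0,u)\,\big\|\,p_0(\Pi(0) u)\,\mathcal N(\xi\mid0,I)\big)+\frac12\int_0^T\mathbb E_{q(t,\cdot)}\|r\|^2\,\mathrm dt-\sum_{i}\mathbb E_{q(t_i,\cdot)}\,\ell_i(z). \tag{5}
$$
For $D=d$ this is the usual negative evidence lower bound. It can be estimated from samples of $q$ at single times. We call $\mathcal L+\log p(X)$ the *gap*.

**Proposition 1 (Admissibility).** *The process (4) has marginals $q$. If the flow is admissible, then $D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)\le\mathcal L+\log p(X)<\infty$. If $D=d$ and the flow is not admissible, then $D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)=\infty$ (proof in Appendix A).*

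## 3 Frenet Flow Dynamics

**Chain Form.** Split $z=(z',z'')$ into noiseless and noisy coordinates, and suppose the noiseless drift is $A_1z'+A_2z''+c$. *Kalman's condition* asks that $[A_2,A_1A_2,A_1^2A_2,\dots]$ have rank $d-n$.

Under this condition a translation removes $c$, and the normal form of Brunovský (1970) gives a linear change of coordinates that preserves $E$ and puts the prior in *chain form*. (The feedback in that normal form affects only the noisy drift, which we leave arbitrary.) In chain form the coordinates fall into consecutive blocks of sizes $n_1\le\dots\le n_k=n$, and
$$
h_i(t,z)=z_{i^+},\qquad i\le d-n.
$$
Here, if $i$ is the $l$-th index of a block, its *successor* $i^+$ is the $l$-th index of the next block. The map $i\mapsto i^+$ is strictly increasing and $i^+>i$. The $n$ indices that are not successors are *roots*.

**Solving the Constraint.** Write $L_i$ for row $i$ of $L$. By (3), a Gaussian flow is admissible if and only if
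$$
m_{i^+}=\dot m_i,\qquad L_{i^+}=\dot L_i+L_i\Omega,\qquad i\le d-n. \tag{6}
$$
We read (6) as a definition of the successor rows. This works provided that the resulting matrix is a Cholesky factor, which turns out to be a condition on the gauge alone.

**Theorem 2 (Representation of Admissible Gaussian Flows).** *Let the prior be in chain form. Choose arbitrary smooth root entries of $m$, smooth root rows of $L$ with $L_{ii}>0$ and $L_{ij}=0$ for $j>i$, and a smooth skew-symmetric $\Omega$ with*
$$
\Omega_{i,i^+}>0,\qquad\Omega_{ij}=0\ \text{ for } j>i^+,\qquad i\le d-n. \tag{7}
$$
*Then (6) defines an admissible Gaussian flow, and every admissible Gaussian flow arises from exactly one such choice. After taking logarithms of the positive entries, the choices are $n(d+1)$ unconstrained functions of time.*

*Given their derivatives up to order $k$ at time $t$, a sample $Z_t$, its log-density, its velocity and the last $n$ components of its score cost $\mathcal O(k^2nd)$ operations (proof in Appendix B).*

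We call these *Frenet flows*. For $n=1$, condition (7) makes $\Omega$ tridiagonal with positive superdiagonal. The equation $\dot O=\Omega O$ for the orthogonal factor of the square root $S=LO$ is then the Frenet–Serret equation of a curve whose velocity is the first row of $S$. The network outputs a mean, the speed of this curve, and its $d-1$ curvatures.

By (7), the Cholesky gauge $\Omega\equiv0$ has an infinite gap in chain coordinates for every choice of marginals. This includes SDE Matching with diagonal covariance. In contrast, for state-independent $\sigma$, Frenet flows contain every finite-KL posterior process with smooth affine drift and non-degenerate Gaussian initial law. For fixed $k$, they also lower the $\mathcal O(d^2)$ cost of a Gaussian flow to $\mathcal O(nd)$.

## 4 Gauge Correctors

**Limits of Gaussian Marginals.** For a nonlinear noiseless drift, no affine velocity is admissible. One might hope that a state-dependent gauge repairs this while keeping Gaussian marginals. It almost never does.

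**Proposition 3 (Rigidity).** *Let the noiseless drift be a time-independent polynomial of degree at least two. Then there is a Lebesgue-null set of positive definite matrices that contains the covariance, at every time, of every admissible regular flow on $\mathbb R^d$ with Gaussian marginals (proof in Appendix C.1).*

We therefore change the marginals together with the gauge.

**Saturation.** Suppose that $h-H$ takes values in $E$, where
$$
H(z)=c+Az+B(z,z)
$$
and $B$ is symmetric and bilinear. Define
$$
E_0=E,\qquad E_{j+1}=E_j+\operatorname{span}B(E_j,E_j).
$$
The prior is *saturating of depth $k$* if $E_k=\mathbb R^d$ and each $E_j$ with $j<k$ has a basis $(b_a)$ such that $\sum_aB(b_a,b_a)\in E_j$. The second requirement holds when the basis vectors do not interact with themselves, as is the case for the Fourier modes of a fluid.

Fix $j<k$. Let $V$ be the matrix with columns $b_a$, and for symmetric $C$ put $\mathcal B(C)=\sum_{a,a'}C_{aa'}B(b_a,b_{a'})$. Modulo $E_j$, the map $\mathcal B$ is onto $E_{j+1}$ and sends $I$ to zero. We can thus fix a linear map $M$ from $\mathbb R^d$ to symmetric matrices that vanishes on $E_j$ and satisfies $\mathcal B(My)-y\in E_j$ for all $y\in E_{j+1}$.

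**The Corrector.** Adding a centered Gaussian perturbation $\delta V\xi$, with $\xi\sim\mathcal N(0,C)$, to the state changes the mean of $H$ by $\delta^2\mathcal B(C)$. We choose $C$ so that this change matches the defect, and we let a gauge carry the fluctuation around the mean.

Let $(q,v,\Pi)$ have defect in $E_{j+1}$, and let $\delta(t)>0$ be a smooth *scale*. Append a new variable $\xi$ to $u$. With $z=\Pi u$, define
$$
Y=\delta^{-2}Me,\qquad C=\sqrt{1+4\|Y\|_F^2}\;I+Y,\qquad \Gamma=\delta\,\nabla H\big(z+\tfrac12\delta V\xi\big)\,VC. \tag{8}
$$
Note that $C\succeq I/2$ however large the defect is. The corrected flow and its readout are
$$
\begin{aligned}
\tilde q&=q\,\mathcal N(\xi\mid0,C),\qquad\qquad \tilde z=z+\delta V\xi,\\
\tilde v_u&=v+\iota\big[H(\tilde z)-H(z)-\delta^2\mathcal B(C)\big],\\
\tilde v_\xi&=\tfrac12\,(\partial_tC+v\cdot\nabla_uC)\,C^{-1}\xi+\tilde q^{-1}\nabla_{u_0}\!\cdot(\tilde q\,\Gamma).
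\end{aligned}\tag{9}
$$
The last terms of $\tilde v_u$ and $\tilde v_\xi$ together form a state-dependent gauge field. Its generator has the blocks $\Gamma$ and $-\Gamma^\top$ between $u_0$ and $\xi$. We will see that (9) has defect in $E_j$.

**Theorem 4 (Gauge Correctors).** *Let the prior be saturating of depth $k$. Take any regular flow on $\mathbb R^d$, called the base, and apply (9) for $j=k-1,\dots,0$ with arbitrary scales $\delta_j$.*

*(i) The result is an admissible regular flow. It is sampled exactly from one sample of the base and $k$ Gaussian vectors. Its velocity and score are closed-form expressions in these samples and in the derivatives of the base of order at most $k$.*

*(ii) If the base is already admissible and the scales are constant, then $\lim_{\delta_0\to0}\cdots\lim_{\delta_{k-1}\to0}\mathcal L$ equals the objective of the base.*

The proof is in Appendix C.2. The base can be an unconstrained Gaussian flow, so every smooth output of a Gauge Matching network yields a finite bound. The simulation-free estimator of this bound has finite moments of all orders. Evaluating (9) takes $k$ nested rounds of automatic differentiation, at a cost polynomial in $d$ for fixed $k$.

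## 5 Exactness and Its Limits

**Closing the Gap.** Solving the constraint in closed form does not prevent us from approaching the true posterior.

**Theorem 5 (Exactness).** *Let $\sigma$ be constant and $p_0$ Gaussian, and suppose that for some $K$,*
$$
|z^\top h(t,z)|\le K(1+\|z\|^2),\qquad\|\nabla h(t,z)\|\le K(1+\|z\|). \tag{10}
$$
*Then the infimum of the gap is zero over*

*(i) finite mixtures of Frenet flows, if the prior is in chain form;*

*(ii) single Frenet flows, if in addition $h$ is affine in $z$ and the observations are linear-Gaussian;*

*(iii) corrected finite mixtures of Gaussian flows, if the prior is saturating.*

The proof is in Appendix D.1. Condition (10) holds for globally Lipschitz drifts and for quadratic drifts with $z^\top B(z,z)=0$. Part (ii) extends Theorem 1 of Smith et al. (2026) and Corollary 4(ii) of Bartosh and Naesseth (2026) to singular $\Sigma$. Parts (i) and (iii) need neither a linear prior nor a Gaussian likelihood.

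**An Obstruction.** Call a family $\mathcal Q$ of path laws *local* if, for all $\mathbb Q_1,\mathbb Q_2\in\mathcal Q$ and all times $s<t$, some member has the marginal of $\mathbb Q_1$ at $s$ and that of $\mathbb Q_2$ at $t$.

Suppose a family is indexed by unconstrained smooth functions, and its marginal at each time depends only on their derivatives at that time. Then it is local, because two such functions can be joined by a smooth cutoff. The families of Theorem 5 are local, since two mixtures can be given the same number of components by repetition.

**Proposition 6 (Obstruction).** *Suppose there are times $s<t$ and open sets $\mathcal U,\mathcal V$ with*
$$
\mathbb P(Z_s\in\mathcal U)>0,\qquad\mathbb P(Z_t\in\mathcal V)>0,\qquad\mathbb P(Z_s\in\mathcal U,\,Z_t\in\mathcal V)=0. \tag{11}
$$
*Let $\mathcal Q$ be a local family of laws that are absolutely continuous with respect to $\mathbb P$. Then a single linear-Gaussian observation can make $\inf_{\mathbb Q\in\mathcal Q}D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)$ arbitrarily large. Condition (11) holds whenever the noiseless drift is affine and violates Kalman's condition (proof in Appendix D.2).*

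Thus, under the hypotheses of Theorem 5 and for an affine noiseless drift, a local family with finite bounds closes the gap for all data if and only if Kalman's condition holds.

## 6 Examples

### 6.1 Affine Noiseless Drift

**Second-Order Dynamics.** Let $\mathrm dZ^1=Z^2\,\mathrm dt$ and $\mathrm dZ^2=h_2(t,Z)\,\mathrm dt+\sigma(t,Z)\,\mathrm dW$, where $h_2$ and $\sigma$ may be neural networks. The outputs are $m_1$, $\lambda=L_{11}>0$ and $\kappa=\Omega_{12}>0$. For $\varepsilon\sim\mathcal N(0,I)$, the sample and its posterior drift $f=v+s$ are
$$
\begin{aligned}
Z^1&=m_1+\lambda\varepsilon_1,\qquad Z^2=f_1=\dot m_1+\dot\lambda\varepsilon_1+\lambda\kappa\,\varepsilon_2,\\
f_2&=\ddot m_1+(\ddot\lambda-\lambda\kappa^2)\,\varepsilon_1+\Big(2\dot\lambda\kappa+\lambda\dot\kappa-\frac{\sigma^2}{2\lambda\kappa}\Big)\varepsilon_2+\tfrac12\partial_{z_2}\sigma^2.
\end{aligned}
$$
For the damped oscillator $h_2=-\omega^2z_1-\gamma z_2$ with constant $\sigma$, the constants $m_1=0$, $\kappa=\omega$ and $(\lambda\kappa)^2=\sigma^2/(2\gamma)$ give $f=h$. The gauge is the natural frequency.

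### 6.2 Quadratic Noiseless Drift

All three systems below satisfy $z^\top B(z,z)=0$. We give them additive noise and a Gaussian initial law, and write $\mathbf e_i$ for the coordinate vectors.

**Lorenz.** Let $h=\big(10(z_2-z_1),\ z_1(28-z_3)-z_2,\ z_1z_2-\tfrac83z_3\big)$. With noise in coordinates $2$ and $3$, the noiseless drift is affine and satisfies Kalman's condition. With noise in $1$ and $2$, or in $1$ and $3$, the prior is saturating of depth one. The gap can therefore be closed whenever two coordinates are noisy.

Now put noise in coordinate $2$ only. Along every prior path, $\psi=z_3-z_1^2/20$ satisfies
$$
\dot\psi=-\tfrac83\psi+\tfrac{13}{15}z_1^2 .
$$
In the coordinates $(z_1,z_2,\psi)$ we have $w:=[\partial_2,h]=10\partial_1-\partial_2$, and $[w,[w,h]]$ has a nonzero constant $\psi$-component. Hörmander's condition thus holds everywhere. Yet $\psi$ stays positive once it is positive. So (11) holds for $\mathcal U=\{\psi>0\}$, $\mathcal V=\{\psi<0\}$ and small $s<t$, and Proposition 6 applies.

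**Lorenz 96.** Here $B(z,z)_i=(z_{i+1}-z_{i-2})z_{i-1}$ with cyclic indices, and we take $d\ge5$. Each $B(\mathbf e_i,\mathbf e_l)$ is a multiple of one coordinate vector, $B(\mathbf e_i,\mathbf e_i)=0$, and $B(\mathbf e_i,\mathbf e_{i+1})=-\tfrac12\mathbf e_{i+2}$. Noise at two adjacent sites is therefore saturating.

**Navier–Stokes.** Consider the vorticity equation on the square torus, truncated to wave vectors $0<\|\kappa\|_\infty\le R$ with $R\ge2$. Put noise in the sine and cosine modes of $(1,0)$ and $(1,1)$, as in E and Mattingly (2001). Each $E_j$ is translation invariant, so it has a basis of single Fourier modes $b$, and these satisfy $B(b,b)=0$.

Two wave vectors interact with a coefficient proportional to $(\kappa\times\kappa')(\|\kappa\|^{-2}-\|\kappa'\|^{-2})$. Non-parallel vectors of different lengths therefore generate $\kappa\pm\kappa'$. This yields $(0,1)$. Unit steps from $(1,1)$ then fill the closed first quadrant, and steps through $(2,0)$ and $(2,-1)$ fill the fourth. Up to sign, these are all the modes. Theorems 4 and 5 thus apply at every resolution $R$, with $n=4$.

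## 7 Related Work

**Inference with Degenerate Noise.** Guided proposals handle hypoelliptic diffusions by simulation (Bierkens et al., 2020). For linear reference processes, explicit Gaussian kernels give simulation-free generative models (Dockhorn et al., 2022; Mei et al., 2025). Du et al. (2024) use mixtures of Gaussian paths for simulation-free transition path sampling, including second-order Langevin dynamics, but their drift formula needs an invertible diffusion matrix. We know of no earlier simulation-free family with a finite bound and a vanishing gap for nonlinear priors with singular noise. Auxiliary-variable bounds such as (5) go back to Agakov and Barber (2004).

**Flatness and Covariance Steering.** Parameterizing all trajectories of a control system by free functions and their derivatives is known as differential flatness (Fliess et al., 1995). The equation for $m$ in (6) is its classical linear case. The closest precedent for Theorem 2 is Theorem 3 of Chen et al. (2016), which joins any two positive definite covariances by an induction along a single-input chain. Theorem 2 parameterizes all such paths together with their drifts, for any number of inputs, with positivity built in. Constant tridiagonal generators are familiar from Mori (1965). The gluing argument of Proposition 6 follows Willems's (1991) view of controllability.

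**Saturation.** The spaces $E_j$ come from geometric control (Jurdjevic and Kupka, 1985; Agrachev and Sarychev, 2005), where large or rapidly oscillating controls generate new directions in a limit. Absorbing an error into the second moments of a perturbation is also the basic step of convex integration (De Lellis and Székelyhidi, 2013). In (9) an expectation replaces the fast oscillation, and the state-dependent gauge of Bartosh and Naesseth (2026) removes the remainder. This makes each step exact at every scale.

## 8 Conclusion

With degenerate noise, the gauge decides whether the variational bound is finite. A banded generator solves the resulting constraint for affine noiseless drifts, and state-dependent generators on an extended space solve it for saturating quadratic ones. Both solutions can approach the true posterior. We prove no rate in the number of mixture components, and for quadratic drifts our sufficient and necessary conditions do not coincide. The cost and variance of the correctors may grow quickly with depth, and we have not evaluated either construction experimentally.

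## A Proofs for Section 2

We use the *superposition principle* (Trevisan, 2016, Theorem 2.5). Let a weakly continuous curve of probability measures $q_t$ solve the Fokker–Planck equation with drift $b$ and diffusion matrix $a\succeq0$, and let $\int_0^T\!\int(\|a\|+\|b\|)\,\mathrm dq_t\,\mathrm dt<\infty$. Then the corresponding martingale problem has a solution with marginals $q_t$.

**Proof of Proposition 1.**

*Step 1: marginals.* We have $q\,\iota s=\frac12\nabla\cdot(q\,\iota\Sigma\iota^\top)$, so the Fokker–Planck equation of (4) reduces to the continuity equation. The coefficients are integrable by regularity, and the superposition principle gives a solution with marginals $q$. It is unique because the coefficients are locally Lipschitz.

*Step 2: finiteness.* Regularity and tameness cover every term of (5) except $\mathbb E\log q(0,\cdot)$. At $t=0$ we have $q\le\|\partial_1\cdots\partial_Dq\|_{L^1}$, and hence $q|\log q|^p\le c\,q^{1/2}$. By Cauchy–Schwarz,
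$$
\int q\,|\log q|^p\le c'\Big(\int q\,(1+\|u\|)^{D+1}\Big)^{1/2}. \tag{12}
$$
So the moments of $\log q(0,\cdot)$ are bounded in terms of those of (1).

*Step 3: the bound.* For an admissible flow, $\mathrm dZ=(h+gr)\,\mathrm dt+g\,\mathrm dW$ with $r$ adapted. Let $\tau_R$ be the first time at which $\int_0^t\|r\|^2$ reaches $R$, capped at $T$. Let $Z^R$ equal $Z$ until $\tau_R$ and follow the prior equation afterwards. Reweight the underlying probability by
$$
\frac{p_0(Z_0)\,\mathcal N(\xi_0\mid0,I)}{q(0,U_0)}\;\exp\Big(-\int_0^{\tau_R}r^\top\mathrm dW-\frac12\int_0^{\tau_R}\|r\|^2\,\mathrm dt\Big).
$$
By Girsanov's theorem, $Z^R$ has law $\mathbb P$ under the new measure. The divergence from the old measure to the new one is at most the sum of the first two terms of (5). By data processing, this sum also bounds $D_{\rm KL}(\mathrm{law}(Z^R)\|\mathbb P)$. As $R\to\infty$, the law of $Z^R$ tends to $\mathbb Q$ in total variation, so lower semicontinuity gives the same bound for $\mathbb Q$. It remains to use
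$$
D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)=D_{\rm KL}(\mathbb Q\|\mathbb P)-\textstyle\sum_i\mathbb E_{\mathbb Q}\ell_i(Z_{t_i})+\log p(X).
$$

*Step 4: inadmissible flows.* Let $D=d$ and suppose that $e_i\ne0$ somewhere, for some $i\le d-n$. Since $e_i$ is continuous and $q>0$, the process
$$
Z^i_t-Z^i_0-\int_0^th_i(s,Z_s)\,\mathrm ds=\int_0^te_i(s,Z_s)\,\mathrm ds
$$
is not identically zero with positive $\mathbb Q$-probability. Its left side vanishes almost surely under $\mathbb P$, and hence under $\mathbb Q^\dagger$. ∎

## B Proofs for Section 3

We prove Theorem 2. Both directions of the bijection rest on one identity.

*Step 1: the identity.* Fix $i\le d-n$. Suppose that $L_{ij}=0$ for $j>i$ and that (7) holds in all rows $l<i$. For $j\ge i^+$ we have $\dot L_{ij}=0$. We also have $\Omega_{lj}=0$ for $l<i$, because $l^+<i^+\le j$. Hence
$$
(\dot L_i+L_i\Omega)_j=L_{ii}\,\Omega_{ij},\qquad j\ge i^+. \tag{13}
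$$

*Step 2: the bijection.* For an admissible Gaussian flow, (6), (13) and induction on $i$ give $\Omega_{ij}=L_{i^+j}/L_{ii}$ for $j\ge i^+$. Since $L$ is a Cholesky factor, this is (7).

Conversely, given the root data and (7), define the other entries of $m$ and rows of $L$ by (6), in increasing order. By (13) and induction, $L_{i^+}$ vanishes beyond column $i^+$, and $L_{i^+i^+}=L_{ii}\Omega_{i,i^+}>0$. So $L$ is a Cholesky factor and the flow is admissible. The two constructions are inverse to each other.

*Step 3: the count.* A root row $i$ has $i$ free entries. Row $i\le d-n$ of $\Omega$ has $i^+-i$ free entries above the diagonal, and the remaining rows have $n(n-1)/2$ in total. Roots and successors partition $\{1,\dots,d\}$, so the sum is
$$
\tfrac12d(d+1)-\tfrac12(d-n)(d-n+1)+\tfrac12n(n-1)=nd.
$$
The root entries of $m$ add $n$.

*Step 4: the cost.* Let $\eta$ solve $\dot\eta=\Omega\eta$ with $\eta(t)=\varepsilon\sim\mathcal N(0,I)$. Then $\zeta=m+L\eta$ is the integral curve of $v$ through the sample $Z_t=m+L\varepsilon$. By admissibility, each coordinate of $\zeta$ and $\dot\zeta$ is a derivative of order at most $k$ of a root coordinate of $\zeta$. Leibniz's rule gives the derivatives of $\eta$ at $t$, and then those of the root coordinates, in $\mathcal O(k^2)$ matrix–vector products. Each matrix has $\mathcal O(nd)$ nonzero entries.

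The log-density needs only $\|\varepsilon\|$ and the diagonal of $L$, which Step 2 provides. Let $L_{[j]}$ be the $j$-th diagonal block of $L$. The last $n$ components of the score $-L^{-\top}\varepsilon$ are $-L_{[k]}^{-\top}\varepsilon_{[k]}$. By (6) and (7),
$$
L_{[j+1]}=\operatorname{diag}(L_{[j]},I)\,R_{j+1}.
$$
Here $R_{j+1}$ is lower triangular: its first $n_j$ rows are the block $(j,j+1)$ of $\Omega$, and its other rows are the root rows of $L_{[j+1]}$. So $k$ triangular solves suffice, at a total cost of $\mathcal O(\sum_jn_j^2)=\mathcal O(nd)$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 3

Let the noiseless drift $a$ have degree $p\ge2$ and leading homogeneous part $a_p$. Split the covariance $P$ into blocks according to $z=(z',z'')$, and let $q'$ be the marginal density of $z'$. For almost every $t$, regularity allows us to integrate the continuity equation over $z''$. This gives
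$$
\partial_t\log q'+\nabla\cdot\bar a-\bar a^\top P_{11}^{-1}(z'-m')=0,\qquad\bar a(z')=\mathbb E_q[a\mid z'].
$$
The function $\bar a$ is a polynomial of degree at most $p$, and its part of degree $p$ is $a_p(z',P_{21}P_{11}^{-1}z')$. Since $\partial_t\log q'$ has degree at most two, the terms of degree $p+1$ give
$$
z'^\top P_{11}^{-1}\,a_p(z',P_{21}P_{11}^{-1}z')=0\qquad\text{for all }z'. \tag{14}
$$
By continuity this holds at every $t$.

Fix $z$ with $z'\ne0$ and $a_p(z)\ne0$. The left side of (14) is a rational function of $P$. We can choose $P_{11}$ with $z'^\top P_{11}^{-1}a_p(z)\ne0$, then $P_{21}$ with $P_{21}P_{11}^{-1}z'=z''$, and then $P_{22}$ so large that $P\succ0$. This rational function is therefore not identically zero, and its zero set is null. ∎

### C.2 Proof of Theorem 4

We first verify a single corrector, and then track how the construction depends on the base.

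*Step 1: the continuity equation.* Write $\mathsf D=\partial_t+v\cdot\nabla_u$, $\varphi=\mathcal N(\xi\mid0,C)$ and $F=\frac12(\mathsf DC)C^{-1}$. Since $FC+CF^\top=\mathsf DC$, the continuity equation for Gaussian densities gives $\mathsf D\varphi+\nabla_\xi\cdot(\varphi F\xi)=0$. Combining this with the equation for $(q,v)$,
$$
\partial_t\tilde q+\nabla_u\cdot(\tilde qv)+\nabla_\xi\cdot(\tilde qF\xi)=0.
$$
It remains to show that the other terms of (9) contribute no divergence. Because $H$ is quadratic, the midpoint rule is exact, so $\Gamma C^{-1}\xi=H(\tilde z)-H(z)$. Column $a$ of $\Gamma$ is
$$
\Gamma_{\cdot a}=\delta\,\nabla H(z)VC_{\cdot a}+\delta^2B(V\xi,VC_{\cdot a}),
$$
and hence $\sum_a\partial_{\xi_a}\Gamma_{\cdot a}=\delta^2\mathcal B(C)$. Using $\nabla_\xi\log\tilde q=-C^{-1}\xi$, we obtain
$$
\tilde q\,\big[H(\tilde z)-H(z)-\delta^2\mathcal B(C)\big]=-\sum_a\partial_{\xi_a}(\tilde q\,\Gamma_{\cdot a}).
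$$
The $u_0$-divergence of the right side is $-\sum_{i,a}\partial_{u_{0,i}}\partial_{\xi_a}(\tilde q\,\Gamma_{ia})$. This cancels the $\xi$-divergence of $\nabla_{u_0}\cdot(\tilde q\,\Gamma)$.

*Step 2: the defect.* The new defect is
$$
\tilde e=\dot\Pi u+\Pi\tilde v_u+V(\dot\delta\,\xi+\delta\,\tilde v_\xi)-h(t,\tilde z).
$$
Work modulo $E_j$, which contains the range of $V$ and the values of $h-H$. Since $\Pi\iota=I$ and $\mathcal B(I)\in E_j$,
$$
\tilde e\equiv\dot\Pi u+\Pi v-H(z)-\delta^2\mathcal B(C)\equiv e-\mathcal B(Me)\equiv0.
$$
The defect of the base lies in $E_k=\mathbb R^d$, so after $k$ correctors the defect lies in $E$.

*Step 3: regularity.* Let $(q_0,v_0)$ be the base. Its *jet* $\mathbf j(t,u_0)$ of order $R$ lists $u_0$, $v_0$ and the derivatives of $\log q_0$ and $v_0$ of orders $1,\dots,R$. Every jet has all moments. Call a function *explicit of order $R$* if it is a tame function of $t$, this jet and the auxiliary variables, given by a formula that does not depend on the base.

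Tame functions of explicit functions are explicit, and differentiation raises the order by one. Since $C\succeq I/2$, the maps from $Y$ to $C$, $C^{-1}$ and $\log\det C$ are tame. By induction, after $i$ correctors $\log(q/q_0)$ is explicit of order $i-1$, and $v$ is explicit of order $i$.

Given $u_0$, the auxiliary variables are sampled successively as $\xi=C^{1/2}\varepsilon$ with standard Gaussian $\varepsilon$. They are thus continuous functions of polynomial growth of the jet and the $\varepsilon$'s. Hence every explicit function has all moments, which proves (i).

Integrating out the $\varepsilon$'s in (5) also gives the representation
$$
\mathcal L=\mathbb E_{q_0(0,\cdot)}\log q_0(0,\cdot)+\int\mathbb E_{q_0(t,\cdot)}\,\Lambda(t,\mathbf j)\,\nu(\mathrm dt). \tag{15}
$$
Here $\Lambda(t,\cdot)$ is continuous, has polynomial growth uniformly in $t$, and depends on the scales but not on the base. Admissible flows without correctors have a representation of the same form.

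*Step 4: vanishing scales.* Let the base be admissible. In the first corrector $Me=0$, so $Y=0$ and $C=I$. The formulas (9) are then polynomial in $\delta=\delta_{k-1}$ and make sense at $\delta=0$. With the other scales fixed, all later formulas are tame jointly in $\delta\in[0,1]$. By dominated convergence, $\mathcal L$ is continuous at $\delta=0$.

At $\delta=0$, the new variable is an independent standard Gaussian with zero velocity. It enters neither the readout nor the later correctors, and its density cancels in the first term of (5). The limit is therefore the objective of the construction with the first corrector omitted. Repeating the argument for $\delta_{k-2},\dots,\delta_0$ proves (ii). ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5

We first construct an admissible regular flow with a small gap. We then show that the objective is continuous in the base, and approximate that flow by mixtures.

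*Step 1: estimates for the prior.* Put $w=gW_t$. Then $\zeta=Z-w$ solves the random ordinary differential equation $\dot\zeta=h(t,\zeta+w)$. By (10), $h$ grows at most quadratically, and
$$
|\zeta^\top h(t,\zeta+w)|\le c\,(1+\|w\|)(1+\|\zeta+w\|^2).
$$
So for each Brownian path, solutions exist forward and backward on $[0,T]$. The solution maps $\Phi_{s,t}:Z_s\mapsto Z_t$ are therefore smooth diffeomorphisms.

Let $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and $\lambda>0$. By (10) and Itô's formula, the drift of $\exp(\lambda \mathrm e^{-Kt}\langle Z_t\rangle)$ is at most a constant times the process itself. Hence, for every $\lambda$,
$$
\mathbb E\exp\big(\lambda\langle\Phi_{s,t}(z)\rangle\big)\le c_\lambda\exp\big(c_\lambda\langle z\rangle\big).
$$
Jensen's inequality in time gives a bound of the same form for $\exp(\lambda\int_s^T\langle\Phi_{s,t}(z)\rangle\,\mathrm dt)$.

Now apply Grönwall's inequality to the variational equations, using (10) and tameness. The inverse Jacobian and each derivative of positive order of $\Phi_{s,t}$ are bounded by a polynomial in these exponentials and in the integrals $\int_s^T\langle\Phi_{s,t}(z)\rangle^p\,\mathrm dt$. Each of their moments is thus at most $c\exp(c\langle z\rangle)$, uniformly in $s\le t$. Since $p_0$ is Gaussian, these moments remain bounded when we substitute $z=Z_s$.

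*Step 2: smoothing the observations.* Let $\chi_i$ be a smooth probability density on $[0,T]$ supported within distance $\tau$ of $t_i$. Put
$$
\ell^\tau(t,z)=\sum_i\chi_i(t)\,\ell_i(z),\qquad G_s(z)=\int_s^T\ell^\tau(t,\Phi_{s,t}(z))\,\mathrm dt.
$$
Write $G=G_0(Z_0)$ and $G^\dagger=\sum_i\ell_i(Z_{t_i})$. Let $\mathbb Q^\tau$ have density proportional to $\mathrm e^{G}$ with respect to $\mathbb P$. We also regard it as a law of $(Z_0,W)$.

Both $G$ and $G^\dagger$ are bounded above, uniformly in $\tau$. Moreover $G\to G^\dagger$ in $L^1(\mathbb P)$ as $\tau\to0$, because $t\mapsto\ell_i(Z_t)$ is continuous and bounded in $L^2$. Therefore
$$
D_{\rm KL}(\mathbb Q^\tau\|\mathbb Q^\dagger)=\frac{\mathbb E[\mathrm e^G(G-G^\dagger)]}{\mathbb E\,\mathrm e^G}+\log\frac{\mathbb E\,\mathrm e^{G^\dagger}}{\mathbb E\,\mathrm e^G}\longrightarrow0. \tag{16}
$$
Fix $\tau$. The density of $\mathbb Q^\tau$ is bounded, so the moment bounds of Step 1 hold under $\mathbb Q^\tau$ as well.

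*Step 3: $\mathbb Q^\tau$ comes from an admissible regular flow.* Let $\beta(t,z)=\mathbb E\,\mathrm e^{G_t(z)}>0$. By Step 1 we may differentiate in $z$ under the expectation. This gives $\partial^\alpha_z\beta=\mathbb E[\mathrm e^{G_t}R_\alpha]$, where $R_\alpha$ is a polynomial in the derivatives of $G_t$. By the Markov property,
$$
(\partial_z^\alpha\beta/\beta)(t,Z_t)=\mathbb E_{\mathbb Q^\tau}[R_\alpha(Z_t)\mid Z_t],
$$
and this has all moments, uniformly in $t$. The Feynman–Kac equation
$$
\partial_t\beta+h^\top\nabla\beta+\tfrac12\operatorname{tr}(\Sigma\nabla^2\beta)+\ell^\tau\beta=0
$$
shows that $\beta$ is smooth in $(t,z)$. By Doob's transform, $\mathbb Q^\tau$ is the diffusion with drift $h+\Sigma\nabla\log\beta$.

To study its marginals $q$, condition on $W$. Under $\mathbb Q^\tau$, the state $Z_t$ then has the smooth positive density
$$
q^W\ \propto\ \big(p_0\,\mathrm e^{G_0}/\det\nabla\Phi_{0,t}\big)\circ\Phi_{0,t}^{-1}.
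$$
By the chain rule, $\partial_z^\alpha q^W/q^W$ evaluated at $Z_t$ is a polynomial in $Z_0$, the inverse Jacobian, and the derivatives of $G_0$ and $\Phi_{0,t}$ at $Z_0$. It therefore has all moments, uniformly in $t$. By (2), so does $\partial_z^\alpha q/q$, where $q=\mathbb E_{\mathbb Q^\tau}q^W$ and the derivatives are at first weak ones.

In particular, all spatial derivatives of $q$ are bounded in $L^1$, and hence in $L^\infty$, uniformly in $t$. So $q$ is smooth in $z$, and weak continuity in $t$ makes these derivatives jointly continuous. By Fatou's lemma, $\mathbb E_{\mathbb Q^\tau} q^W$ is lower semicontinuous. Being positive, it is locally bounded below, and so is its smooth version $q$.

The Fokker–Planck equation now shows that $q$ is smooth in $(t,z)$. Together with the Feynman–Kac equation, it expresses the time derivatives of $\log q$ and $\log\beta$ as polynomials in their spatial derivatives, with tame coefficients. Hence $q$ and
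$$
v=h+\Sigma\nabla\log\beta-\tfrac12\Sigma\nabla\log q
$$
form an admissible regular flow, with moments of (1) bounded uniformly in $t$. Its posterior process is $\mathbb Q^\tau$, and its residual is $g^\top\nabla\log\beta$. Girsanov's formula identifies the first two terms of (5) with $D_{\rm KL}(\mathbb Q^\tau\|\mathbb P)$. Its gap is therefore the divergence in (16).

In case (ii), $\mathbb Q^\tau$ is a Gaussian measure tilted by a quadratic functional, and $\log\beta$ is quadratic in $z$. So $q$ is Gaussian and $v$ is affine. By Theorem 2, $(q,v)$ is a Frenet flow, which proves (ii).

*Step 4: continuity of the objective.* Say that regular flows $(q_l,v_l)$ *converge* to a regular flow if $q_l$, $q_lv_l$ and all their derivatives converge $\mathrm dz\,\nu(\mathrm dt)$-almost everywhere, and each moment of (1) is bounded in $l$.

For fixed scales, (15) is continuous under this convergence. Indeed, the jets and the log-densities converge almost everywhere, and the densities converge in $L^1$ by Scheffé's lemma. So the integrals in (15) converge if their integrands are truncated at any fixed level. By the moment bounds and (12), the integrands have bounded second moments, so the truncation error tends to zero uniformly in $l$.

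*Step 5: approximation by mixtures.* The superposition principle with zero diffusion gives a random integral curve $\gamma$ of $v$ with $\gamma(t)\sim q(t,\cdot)$. Its time derivatives are polynomials in $v$ and the derivatives of $v$ along $\gamma$. They therefore have all moments, uniformly in $t$.

In case (i), let $(L^\circ,\Omega^\circ)$ be the constant matrices that Theorem 2 produces from constant outputs. In case (iii), take $(L^\circ,\Omega^\circ)=(I,0)$. For $0<\rho\le1$, let $(q^\gamma,v^\gamma)$ be the Gaussian flow with parameters $(\gamma,\rho L^\circ,\Omega^\circ)$. In case (i) it satisfies (6), because $\dot\gamma_i=\gamma_{i^+}$, and so it is a Frenet flow.

Let $\varphi_\rho$ be the density of $\mathcal N(0,\rho^2L^\circ L^{\circ\top})$, and put $A^\circ=L^\circ\Omega^\circ(L^\circ)^{-1}$. Averaging over $\gamma$ gives the flow
$$
q_\rho(t,z)=\int q(t,z-y)\,\varphi_\rho(y)\,\mathrm dy,\qquad (q_\rho v_\rho)(t,z)=\int q(t,z-y)\,\big[v(t,z-y)+A^\circ y\big]\,\varphi_\rho(y)\,\mathrm dy.
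$$
Each derivative of $q$ and $qv$ is bounded, because all of them are bounded in $L^1$ uniformly in $t$. The derivatives of $q_\rho$ and $q_\rho v_\rho$ therefore converge pointwise to those of $q$ and $qv$ as $\rho\to0$. Inequality (2), with index $y$, bounds the moments uniformly in $\rho$. Thus $(q_\rho,v_\rho)$ converges to $(q,v)$.

Now fix $\rho$, draw independent copies $\gamma_1,\gamma_2,\dots$, and form the mixture of the first $l$ flows $(q^{\gamma_i},v^{\gamma_i})$. At each $(t,z)$, every derivative of $q^\gamma$ and $q^\gamma v^\gamma$ is bounded by a polynomial in the derivatives of $\gamma$ at $t$. Differentiation therefore commutes with averaging over $\gamma$. By the strong law of large numbers and Fubini's theorem, the derivatives of the mixtures almost surely converge almost everywhere to those of $q_\rho$ and $q_\rho v_\rho$.

By (2), each moment of a mixture is at most the average of the same moment over its components. These are independent, identically distributed and integrable, so the averages are almost surely bounded. There are only countably many conditions, and hence some sequence of finite mixtures converges to $(q_\rho,v_\rho)$.

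*Step 6: conclusion.* Choose $\tau$ so that (16) is small. In case (i), all the flows of Step 5 are admissible, so Steps 4 and 5 give a finite mixture of Frenet flows with a small gap.

In case (iii), Theorem 4(ii) gives constant scales for which the corrected version of $(q,v)$ has a small gap. Keep these scales fixed. By Steps 4 and 5, the base can be replaced by a finite mixture of Gaussian flows with an arbitrarily small change in $\mathcal L$. ∎

### D.2 Proof of Proposition 6

Every $\mathbb Q\in\mathcal Q$ gives probability zero to $\{Z_s\in\mathcal U,\,Z_t\in\mathcal V\}$. Hence $\mathbb Q(Z_s\in\mathcal U)+\mathbb Q(Z_t\in\mathcal V)\le1$. By locality, the two terms can be maximized separately:
$$
\sup_{\mathbb Q\in\mathcal Q}\mathbb Q(Z_s\in\mathcal U)+\sup_{\mathbb Q\in\mathcal Q}\mathbb Q(Z_t\in\mathcal V)\le1.
$$
One of the suprema is thus at most $1/2$. The two cases are symmetric, so assume it is the first.

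Pick $x\in\mathcal U$ in the support of the prior law of $Z_s$, and a ball of radius $\rho$ around $x$ inside $\mathcal U$. Observe the value $x$ at time $s$ with likelihood $\mathcal N(x\mid Z_s,\epsilon^2I)$. Then
$$
\mathbb Q^\dagger(Z_s\notin\mathcal U)\le\frac{\exp(-3\rho^2/(8\epsilon^2))}{\mathbb P(\|Z_s-x\|\le\rho/2)}.
$$
Data processing for the event $\{Z_s\notin\mathcal U\}$ gives, for every $\mathbb Q\in\mathcal Q$,
$$
D_{\rm KL}(\mathbb Q\|\mathbb Q^\dagger)\ge-\tfrac12\log\mathbb Q^\dagger(Z_s\notin\mathcal U)-\log2.
$$
The right side tends to infinity as $\epsilon\to0$.

Finally, suppose that Kalman's condition fails. The range of $[A_2,A_1A_2,\dots]$ is then a proper $A_1$-invariant subspace that contains the range of $A_2$. Let $\psi(z)$ be the class of $z'$ modulo this subspace. The process $\psi(Z_t)$ solves a closed affine differential equation, so $\psi(Z_t)=F_t(\psi(Z_0))$ for affine bijections $F_t$. For disjoint open balls $O_1$ and $O_2$ and any $s<t$, the sets $\mathcal U=\psi^{-1}(F_sO_1)$ and $\mathcal V=\psi^{-1}(F_tO_2)$ satisfy (11), because $p_0>0$. ∎
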